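\documentclass[12pt]{article}

\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{note}{Note}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\nbar}{\overline{n}}
\DeclareMathOperator{\Cop}{Cop}
\DeclareMathOperator{\sgn}{sign}

\begin{document}

\title{A canonical form for multivariate measures of concordance of finite degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We classify the multivariate measures of concordance, in the sense of Taylor's axioms, which are polynomial of degree at most $m$ in the copula, with the same $m$ in every dimension. This answers a question of Taylor. For such measures we obtain: (1) A unique representation of L\'evy--Khintchine type, consisting of a sum over pairs of coordinates and a mixture of product moments of bounded, odd, coordinatewise monotone functions of $m$ observations. (2) A description, through its gradient, of the pairwise term, which is a nonnegative multiple of an arbitrary bivariate measure of degree at most $m$. (3) A characterization of the measures having unbiased rank estimators from $m$ observations in every dimension. (4) A dichotomy: either the measure is the average of its bivariate values, or its minimum tends to zero exponentially fast as the dimension grows.
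\end{abstract}

\allowdisplaybreaks

\section{Introduction}

A measure of concordance in the sense of Scarsini \cite{Scarsini} is a single function on $2$-copulas. In the multivariate theory of Taylor \cite{Taylor07} it is a sequence $\kappa_2,\kappa_3,\ldots$, with $\kappa_n$ defined on $n$-copulas, in which consecutive dimensions are tied together by an axiom. The classical examples are polynomial. Along a segment $(1-t)A+tB$ of copulas, Spearman's rho, Gini's coefficient, and Blomqvist's beta are affine in $t$, and Kendall's tau is quadratic. In Question 5 of \cite{Taylor08}, Taylor asked whether the measures of a given degree have a canonical form. He returned to the problem in \cite{Taylor16}, where it is left open even for degree one.

The known answers concern the bivariate case. Edwards and Taylor \cite{ET} characterized degree one, following \cite{Edwards}. Koike and Tsunekawa \cite{KT} recently characterized degree two, and they list higher degrees and the multivariate case as problems for future work. Families of examples are constructed in \cite{Edwards}, \cite{Fuchs}, and \cite{Mans}, and the measures which are correlations of transformed ranks are determined in \cite{HK} and \cite{KH}.

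What should a canonical form look like? Kendall's tau gives a hint. Take $m$ independent observations $U^{(1)},\ldots,U^{(m)}$ from an $n$-copula $C$. In each coordinate $i$, compute a score $g(U_i^{(1)},\ldots,U_i^{(m)})\in[-1,1]$, where $g$ is monotone in each variable and changes sign when all of its variables are reflected. For Kendall's tau the score is $\sgn(U_i^{(1)}-U_i^{(2)})$. Now form
\begin{equation}\label{intro}
 \sum_{i<j}q(C^{ij})+\int\left(\E\prod_{i=1}^n\Bigl(1+g\bigl(U_i^{(1)},\ldots,U_i^{(m)}\bigr)\Bigr)-1\right)\Lambda(dg).
\end{equation}
Here the $C^{ij}$ are the bivariate marginals of $C$, the function $q$ is a nonnegative multiple of a bivariate measure of concordance of degree at most $m$, and $\Lambda$ is a symmetric positive measure on scores with $\int\|g\|_2^2\,d\Lambda<\infty$. Neither $q$ nor $\Lambda$ depends on $n$. We prove the following:

\begin{itemize}
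\item The measures of concordance having degree at most $m$ in every dimension are exactly the nonzero expressions \eqref{intro}, normalized to equal $1$ at the comonotone copula. The pair $(q,\Lambda)$ is unique up to a common factor (Theorem \ref{main}).

\item For every $m$, the possible terms $q$ correspond one-to-one to certain fields of positive measures on the square (Theorem \ref{bivariate}). This description is of the kind given for $m=2$ in \cite{KT} and is less explicit than that of $\Lambda$.

\item A measure has an unbiased rank estimator from $m$ observations in every dimension if and only if it has the form \eqref{intro}, its scores depend only on the ordering of their variables, and $q$ has such an estimator (Theorem \ref{rank}).

\item A measure of finite degree is either the pairwise average constructed in \cite{Taylor08}, or else its negative values are exponentially small in $n$ (Theorem \ref{asymptotic}).
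\end{itemize}

Formula \eqref{intro} resembles the L\'evy--Khintchine formula, with the pairwise term in the place of the Gaussian part. In particular, apart from the pairwise term, the axioms force the measure to come from an experiment with $m$ observations. This depends on having one bound on the degree for all dimensions; Example \ref{star} shows that it fails otherwise.

In Section 2 we introduce the scores and their discrete versions. In Section 3 we study the algebra generated by their product moments. Two facts about it drive the proof: the algebra is finitely generated, and the extra coordinates available in high dimensions allow us to isolate a single variable of a score. The theorems are in Section 4, which closes with some questions.

\section{Kernels and checkerboards}

\subsection{Uniform vectors and degree}

Let $I=[0,1]$ and $\nbar=\{1,\ldots,n\}$. A \emph{uniform vector} is a random vector $U=(U_1,\ldots,U_n)$ with coordinates uniformly distributed on $I$. Its distribution function $C$ belongs to the set $\Cop(n)$ of $n$-copulas, and for a function $f$ of copulas we write $f(U)$ or $f(C)$ as convenient. We allow $n=0,1$. As usual, $\Pi$ is the copula of independent coordinates, $M$ that of equal coordinates, and $W$ that of $(U_1,1-U_1)$.

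We use three operations. For $T\subseteq\nbar$, the vector $U[T]$ consists of the coordinates with indices in $T$. For $\epsilon\in\{-1,1\}^n$, the vector $\epsilon U$ results from replacing $U_i$ by $1-U_i$ whenever $\epsilon_i=-1$. Finally, $U\otimes U'$ is the concatenation of independent copies of $U$ and $U'$.

We write $U\prec U'$ if $\Pr(U\le u)\le\Pr(U'\le u)$ and $\Pr(U\ge u)\le\Pr(U'\ge u)$ for all $u$, inequalities between vectors being coordinatewise. This implies $U\otimes U''\prec U'\otimes U''$ for every $U''$.

A real function on a convex set has \emph{degree at most $m$} if its restriction to every segment is a polynomial of degree at most $m$. From now on $m\ge1$ is fixed.

\begin{lemma}\label{poly}
A function of degree at most $m$ on a finite-dimensional convex set is the restriction of a polynomial of total degree at most $m$.
\end{lemma}

\begin{proof}
Work in the affine hull of the set, with the origin at an interior point. Lagrange interpolation in one variable after another shows that the function agrees with a polynomial $p$ on a small box about the origin. Restriction to lines through the origin shows that the homogeneous parts of $p$ of degree greater than $m$ vanish. It also shows that the function equals $p$ on every segment issuing from the origin.
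\end{proof}

\subsection{Kernels and their product moments}

A function $g$ on $(0,1)^m$ is \emph{odd} if $g(1-u_1,\ldots,1-u_m)=-g(u_1,\ldots,u_m)$ almost everywhere. It is \emph{coordinatewise monotone} if, for each $l$, it is either nondecreasing in $u_l$ throughout its domain or nonincreasing in $u_l$ throughout its domain. The direction may depend on $l$.

A \emph{kernel} is an odd, coordinatewise monotone Borel function $g:(0,1)^m\to[-1,1]$ which is not almost everywhere zero. We identify kernels which agree almost everywhere and denote the set of kernels by $\cG_m$. It carries the Borel structure given by the norm $\|\cdot\|$ of $L^2(I^m)$.

Given a uniform vector $U$, take independent copies $U^{(1)},\ldots,U^{(m)}$ and set $\bU_i=(U_i^{(1)},\ldots,U_i^{(m)})$. Each $\bU_i$ is uniformly distributed on $I^m$. For bounded $g$ define
\[
 P_U(g)=\E\prod_{i=1}^n g(\bU_i),\qquad H_U(g)=\E\prod_{i=1}^n\bigl(1+g(\bU_i)\bigr).
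\]
Empty products are equal to $1$.

\begin{proposition}\label{kernel}
On odd functions $g$ with $|g|\le1$ the following hold:
\begin{enumerate}[\upshape (1)]
\item\label{k1} $P_{U\otimes U'}=P_UP_{U'}$ and $H_{U\otimes U'}=H_UH_{U'}$.
\item\label{k2} $H_{\epsilon U}=\sum_{T\subseteq\nbar}\bigl(\prod_{i\in T}\epsilon_i\bigr)P_{U[T]}$. Hence
\[
 \sum_\epsilon H_{\epsilon U}=2^n\quad\text{and}\quad \sum_\epsilon\epsilon_1\cdots\epsilon_nH_{\epsilon U}=2^nP_U.
\]
\item\label{k3} $P_\Pi=0$ for $n\ge1$, $H_\Pi=1$, and $|H_U(g)-1|\le2^n\|g\|^2$.
\item\label{k4} $C\mapsto H_C(g)$ is continuous under uniform convergence and has degree at most $m$.
\item\label{k5} If $g$ is a kernel and $A\prec B$, then $H_A(g)\le H_B(g)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part \eqref{k1} is independence. For \eqref{k2}, reflecting $U_i$ changes the sign of $g(\bU_i)$. For \eqref{k3}, an odd function has mean zero, and $|P_U(g)|\le\|g\|^2$ for $n\ge2$ by the Cauchy--Schwarz inequality.

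\eqref{k4} The expectation is affine in the law of each of the $m$ copies, which bounds the degree. If $h$ is continuous, then $H_C(h)$ is continuous in $C$, since uniform convergence of copulas implies weak convergence. If also $|h|\le1$, then $|H_C(g)-H_C(h)|\le n2^{n-1}\|g-h\|$ for every $C$. Thus $H_C(g)$ is a uniform limit of continuous functions of $C$.

\eqref{k5} Change the laws of the $m$ copies from $A$ to $B$ one at a time. When all copies but the $l$th are held fixed, the integrand is $\prod_ih_i(U_i^{(l)})$, where the $h_i$ are nonnegative and are either all nondecreasing or all nonincreasing. Writing $h_i=\int_0^2 1_{\{h_i>t\}}\,dt$ expresses its expectation as a positive mixture of upper orthant probabilities or of lower orthant probabilities. None of these decreases when $A$ is replaced by $B$.
\end{proof}

\subsection{Grid vectors}

Let $N\in\{2,4,8,\ldots\}$ and $\Omega=\{1,\ldots,N\}$. A \emph{grid vector} is a random vector $X$ with coordinates uniformly distributed on $\Omega$. The three operations, the order $\prec$, and the symbols $\bX_i$ are defined as before, reflection being $x\mapsto N+1-x$. We write $Z_n$ for the grid vector with $n$ equal coordinates. Every $n$-dimensional grid vector satisfies $X\prec Z_n$.

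To $X$ we attach the uniform vector with coordinates $(X_i-\eta_i)/N$, where the $\eta_i$ are uniform on $I$ and independent of each other and of $X$. Its copula is a \emph{checkerboard}, and we evaluate functions of copulas at $X$ by means of it. This correspondence is affine in the law and commutes with permutations and with the three operations. It preserves $\prec$, because the orthant probabilities of a checkerboard interpolate their values at grid points multilinearly. A checkerboard for $N$ is also one for $2N$.

If $U$ has copula $C$, let $C_N$ be the checkerboard of $(\lceil NU_1\rceil,\ldots,\lceil NU_n\rceil)$. Then $C_N\to C$ uniformly, and $A\prec B$ implies $A_N\prec B_N$.

We identify functions on $\Omega^m$ with step functions on $(0,1)^m$. Let $\pi_Ng$ be the step function obtained by averaging $g$ over each of the $N^m$ cells.

\begin{proposition}\label{grid}
\begin{enumerate}[\upshape (1)]
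\item\label{g1} For a grid vector $X$ and bounded $g$,
\[
 P_X(g)=P_X(\pi_Ng)=\E\prod_i(\pi_Ng)(\bX_i).
\]
\item\label{g2} If $g$ is a kernel, then $\pi_Ng\ne0$.
\end{enumerate}
\end{proposition}

\begin{proof}
For \eqref{g1}, integrate out the variables $\eta_i$. For \eqref{g2} it suffices to take $N=2$. Set $u_l^*=\max(u_l,1-u_l)$ if $g$ is nondecreasing in $u_l$, and $u_l^*=\min(u_l,1-u_l)$ otherwise. Monotonicity and oddness give $g(u^*)\ge|g(u)|$ almost everywhere. When $u$ is uniform on $I^m$, the point $u^*$ is uniform on one cell. The average of $g$ over that cell is therefore positive.
\end{proof}

\section{The algebra of product moments}

Throughout this section $N$ is fixed, and $V$ is a linear space of odd real functions on $\Omega^m$ which is closed under permutations of the $m$ variables. Let $V_1=\{g\in V:|g|\le1\}$. A measure on a set of functions is \emph{invariant} if it is unchanged by permutations of the variables.

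For an $n$-dimensional grid vector $X$, the function $P_X$ is a homogeneous polynomial of degree $n$ on $V$. Let $\cA_n$ be the span of these polynomials. We have $\cA_0=\R$ and $\cA_1=0$. Put
\[
 \cA=\bigoplus_{n\ge0}\cA_n,\qquad \cA_+=\bigoplus_{n\ge2}\cA_n,\qquad Q(g)=P_{Z_2}(g)=\|g\|^2.
\]
By Proposition \ref{kernel}, $\cA$ is a graded subalgebra of the algebra $\R[V]$ of polynomials on $V$. It is spanned by the $H_X$, and $\cA_+$ is spanned by the $H_X-1$. All these polynomials are unchanged when the variables of $g$ are permuted.

\subsection{Finiteness and separation}

We shall twice use the following grid vector. Let $R=2mN$, and let $\zeta$ be uniformly distributed on the set of \emph{labels} $\{1,\ldots,R\}$. Let $\mathcal F$ be the set of maps from the labels to $\Omega$ which take each value exactly $2m$ times. Then
\[
 Z^*=(f(\zeta))_{f\in\mathcal F}
\]
is a grid vector. For an $m$-tuple $k$ of labels, put
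\[
 v_g(k)=\bigl(g(f(k_1),\ldots,f(k_m))\bigr)_{f\in\mathcal F}.
\]
Any assignment of values to at most $2m$ labels extends to a member of $\mathcal F$. Consequently
\begin{equation}\label{labels}
 v_g(1,\ldots,m)=v_h(k)\iff g(x_1,\ldots,x_m)=h(x_{k_1},\ldots,x_{k_m})\text{ for all }x\in\Omega^R.
\end{equation}

\begin{proposition}\label{algebra}
\begin{enumerate}[\upshape (1)]
\item\label{a1} $\R[V]$ is integral over $\cA$, and $\cA$ is a finitely generated algebra.
\item\label{a2} If $g,h\in V$ and $P_X(g)=P_X(h)$ for all $X$, then $g$ and $h$ differ by a permutation of their variables.
\item\label{a3} An invariant finite signed measure on $V_1$ is determined by the integrals of the elements of $\cA$.
\end{enumerate}
\end{proposition}

\begin{proof}
\eqref{a1} Let $\cA'$ be the subalgebra generated by the power sums
\[
 N^mP_{Z_n}(g)=\sum_{x\in\Omega^m}g(x)^n,\qquad 1\le n\le N^m.
\]
By Newton's identities it contains the coefficients of $\prod_x(t-g(x))$. The functions $g\mapsto g(x)$, which generate $\R[V]$, are roots of this monic polynomial. Hence $\R[V]$ is a finite module over the Noetherian ring $\cA'$, and so is its submodule $\cA$.

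\eqref{a2} Apply the hypothesis to the vectors obtained from $Z^*$ by deleting and repeating coordinates. It says that $v_g(k)$ and $v_h(k)$, for uniformly random $k$, have the same mixed moments. As they take finitely many values, they have the same law. Thus \eqref{labels} holds for some $k$.

Let $e(g)$ be the set of indices of the variables on which $g$ depends. Then $e(g)\subseteq\{k_l:l\in e(h)\}$. By symmetry $e(g)$ and $e(h)$ have the same size, so $l\mapsto k_l$ is a bijection from $e(h)$ to $e(g)$. The other $k_l$ play no role and may be changed so as to make $k$ a permutation of $(1,\ldots,m)$.

\eqref{a3} Apply \eqref{a2} and the Stone--Weierstrass theorem to the compact space of orbits in $V_1$.
\end{proof}

\subsection{Positive functionals}

We need Hausdorff's moment theorem in several variables \cite{HS}: a linear functional on real polynomials in $s_1,\ldots,s_k$ which is nonnegative on all products $\prod_i(1+s_i)^{b_i}(1-s_i)^{c_i}$ is integration against a finite positive measure on $[-1,1]^k$. The extreme point argument in the next proof is classical; see \cite{BLP}.

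\begin{proposition}\label{positive}
Let $\ell$ be a linear functional on $\cA$ such that $\ell(H_X)\ge0$ for every grid vector $X$. Then $\ell$ is integration against a unique invariant finite positive measure on $V_1$.
\end{proposition}

\begin{proof}
Proposition \ref{kernel}\eqref{k2} gives $0\le\ell(H_X)\le2^n\ell(1)$ for $n$-dimensional $X$. Thus $\ell(1)=0$ implies $\ell=0$, and the set $\Sigma$ of such functionals with $\ell(1)=1$ is convex and compact under pointwise convergence.

Let $\ell$ be an extreme point of $\Sigma$. In the decomposition
\[
 \ell(f)=2^{-n}\sum_\epsilon\ell(H_{\epsilon X}f),
\]
every summand is a nonnegative multiple of an element of $\Sigma$, by Proposition \ref{kernel}\eqref{k1}. Each is therefore a multiple of $\ell$, which means that $\ell(H_Xf)=\ell(H_X)\ell(f)$. So $\ell$ is a homomorphism.

A homomorphism from a ring into an algebraically closed field extends to every integral extension of the ring \cite[Chapter 5]{AM}. By Proposition \ref{algebra}\eqref{a1}, $\ell$ is therefore evaluation at some complex-valued $g\in V+iV$. We show that $g\in V_1$. Taking $X$ to be $Z_{b+c}$ with $c$ coordinates reflected gives
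\[
 N^{-m}\sum_x(1+g(x))^b(1-g(x))^c=\ell(H_X)\ge0.
\]
By Hausdorff's theorem there is a positive measure $\nu$ on $[-1,1]$ with $N^{-m}\sum_xp(g(x))=\int p\,d\nu$ for all real, and hence all complex, polynomials $p$. The choice $p(t)=\prod_x(t-g(x))(t-\overline{g(x)})$ shows that $\nu$ is carried by the finite set of values of $g$. If we now let $p$ equal $1$ at one of these values and $0$ at the others, we find that each value has positive $\nu$-measure. Hence all the values lie in $[-1,1]$.

The functionals given by probability measures on $V_1$ thus form a compact convex subset of $\Sigma$ containing its extreme points. By the Krein--Milman theorem they exhaust $\Sigma$. Averaging over permutations makes the measure invariant, and Proposition \ref{algebra}\eqref{a3} gives uniqueness.
\end{proof}

\subsection{Monotone functionals and transfers}

A linear functional $\ell$ on $\cA_+$ is \emph{monotone} if $\ell(H_Y-H_X)\ge0$ whenever $X\prec Y$.

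We test monotonicity on the elementary rearrangements of mass familiar from \cite{Tchen}. A pair $(X,Y)$ of $n$-dimensional grid vectors is a \emph{transfer} if the law of $Y$ minus the law of $X$ is
\begin{equation}\label{transfer}
 t\,(\delta_{x'}-\delta_x)\otimes(\delta_{y'}-\delta_y)\otimes\delta_z,
 \qquad t\ge0,\quad x<x',\quad y<y',\quad z\in\Omega^{n-2}.
\end{equation}
The measure \eqref{transfer} is nonnegative on upper and lower orthants, so $X\prec Y$. For a transfer and a polynomial $p(s_3,\ldots,s_n)$, set
\begin{align*}
 \Delta_p(g)={}&\E\bigl[g(\bY_1)g(\bY_2)\,p(g(\bY_3),\ldots,g(\bY_n))\bigr]\\
 &-\E\bigl[g(\bX_1)g(\bX_2)\,p(g(\bX_3),\ldots,g(\bX_n))\bigr].
\end{align*}
If $p$ is a monomial of degree $d$, then $\Delta_p\in\cA_{d+2}$.

\begin{lemma}\label{transferlemma}
If $\ell$ is monotone and $(X,Y)$ is a transfer with $n\ge3$, there is a finite positive measure $\nu$ on $[-1,1]^{n-2}$ such that $\ell(\Delta_p)=\int p\,d\nu$ for all $p$.
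\end{lemma}

\begin{proof}
Let $p=\prod_{i\ge3}(1+s_i)^{b_i}(1-s_i)^{c_i}$. In both $X$ and $Y$, replace the $i$th coordinate, for each $i\ge3$, by $b_i$ repetitions of it and $c_i$ repetitions of its reflection. The resulting pair $(X',Y')$ is again a transfer. The laws of $X'$ and $Y'$ agree once either of the first two coordinates is deleted. Expanding the first two factors in $H_{X'}$ and $H_{Y'}$ therefore gives $H_{Y'}-H_{X'}=\Delta_p$. Hence $\ell(\Delta_p)\ge0$, and Hausdorff's theorem applies.
\end{proof}

For $m=1$, the first part of the next proposition comes down to an argument used in \cite{HK} and \cite{KH}. For larger $m$ a transfer affects all $m$ observations at once, and we use $Z^*$ to separate these effects.

\begin{proposition}\label{monotone}
\begin{enumerate}[\upshape (1)]
\item\label{m1} If $g\in V_1$ is nonzero and evaluation at $g$ is monotone, then $g$ is a kernel.
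\item\label{m2} If $\ell$ is monotone and vanishes on all products of two elements of $\cA_+$, then $\ell$ vanishes on $\cA_n$ for every $n\ge3$.
\end{enumerate}
\end{proposition}

\begin{proof}
\eqref{m1} Discarding a variable on which $g$ does not depend changes none of the numbers $H_X(g)$. After decreasing $m$, we may thus assume that $g$ depends on all its variables. Fix $l$. Let $x,x'\in\Omega^m$ differ only in the $l$th place, with $x_l<x_l'$, and let $y,y'$ be another such pair. It is enough to prove
\begin{equation}\label{samesign}
 (g(x')-g(x))\,(g(y')-g(y))\ge0.
\end{equation}

We define $X=(X_1,X_2,Z^*)$ and $Y=(Y_1,Y_2,Z^*)$ by giving the conditional laws of the first two coordinates when $\zeta=j$. If $j\le m$ and $j\ne l$, both pairs equal $(x_j,y_j)$. If $j=l$, then $(X_1,X_2)$ is $(x_l,y_l')$ or $(x_l',y_l)$, and $(Y_1,Y_2)$ is $(x_l,y_l)$ or $(x_l',y_l')$, each alternative having probability $1/2$. The labels $j\le m$ have total probability $m/R<1/N$. We can therefore use a single product law on all the remaining labels, the same for $X$ and $Y$, to make the first two coordinates uniform. Then $(X,Y)$ is a transfer.

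Let $p$ be the square of a polynomial which equals $1$ at $v_g(1,\ldots,m)$ and $0$ at every other value of $v_g$. By Lemma \ref{transferlemma}, $\Delta_p(g)\ge0$. Compute $\Delta_p(g)$ by conditioning on the labels $k=(k_1,\ldots,k_m)$ of the $m$ copies. Only those $k$ with $v_g(k)=v_g(1,\ldots,m)$ contribute. Since $g$ depends on every variable, \eqref{labels} shows that such a $k$ is a permutation of $(1,\ldots,m)$ which leaves $g$ unchanged. Each of them thus contributes
\[
 \frac1{2R^m}\bigl[g(x)g(y)+g(x')g(y')-g(x)g(y')-g(x')g(y)\bigr].
\]
There is at least one such $k$, and \eqref{samesign} follows.

\medskip

\eqref{m2} By Proposition \ref{algebra}\eqref{a1}, $\cA$ is generated by homogeneous elements of degree at most some $d\ge1$. Hence $\ell$ vanishes on $\cA_n$ for $n>d$.

Now take any $n\ge3$ and any $n$-dimensional transfer, and let $\nu$ be as in Lemma \ref{transferlemma}. For each $i\ge3$ we have $\int s_i^{2d}\,d\nu=0$, because the corresponding $\Delta_p$ belongs to $\cA_{2d+2}$. So $\nu$ is concentrated at the origin, and
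\[
 \ell(P_Y)-\ell(P_X)=\int s_3\cdots s_n\,d\nu=0.
\]
By symmetry the same is true of transfers in any pair of coordinates.

The number $\ell(P_X)$ is a polynomial function of the law of $X$. At a strictly positive law, we have shown that its derivatives vanish in the directions \eqref{transfer} and their permutations. A function on $\Omega^n$ orthogonal to all these directions has vanishing mixed second differences and so is a sum of functions of one variable. The directions therefore span all signed measures with zero one-dimensional marginals. It follows that $\ell(P_X)$ is constant, and its value is $\ell(P_\Pi)=0$.
\end{proof}

\subsection{Decomposition of a monotone functional}

The measure in the next proposition is constructed in the manner of the L\'evy measure of a negative definite function on a semigroup \cite[Chapter 4]{BCR}.

\begin{proposition}\label{decompose}
Let $L$ be a monotone functional. There is a unique invariant positive measure $\Lambda$ on $V_1-\{0\}$ such that $\int Q\,d\Lambda<\infty$ and
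\[
 L(f)=\int f\,d\Lambda\qquad\text{for } f\in\cA_n,\ n\ge3.
\]
This measure is carried by kernels, and the functional $L^0(f)=L(f)-\int f\,d\Lambda$ on $\cA_+$ is monotone.
\end{proposition}

\begin{proof}
Let $\mathcal D$ be the set of differences $H_Y-H_X$ with $X\prec Y$. It contains $Q=H_{Z_2}-H_\Pi$. It also spans $\cA_+$, since
\[
 H_X-1=(H_{Z_n}-H_\Pi)-(H_{Z_n}-H_X).
\]
If $D\in\mathcal D$, then $DH_X\in\mathcal D$ for every $X$. By Proposition \ref{positive} there is an invariant finite positive measure $\theta_D$ on $V_1$ with
\[
 L(Df)=\int f\,d\theta_D\qquad(f\in\cA).
\]
Computing $L(DQf)$ in two ways and using Proposition \ref{algebra}\eqref{a3}, we obtain $Q\,\theta_D=D\,\theta_Q$.

Define $\Lambda=Q^{-1}\theta_Q$ on $V_1-\{0\}$. By Proposition \ref{kernel}\eqref{k3}, every element of $\cA_+$ is $\Lambda$-integrable. Away from the origin $\theta_D=D\Lambda$, so every $D\in\mathcal D$ is nonnegative on the support of $\Lambda$. By Proposition \ref{monotone}\eqref{m1}, this support consists of kernels. Moreover,
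\[
 L^0(Df)=\theta_D(\{0\})\,f(0)\qquad(D\in\mathcal D,\ f\in\cA).
\]
Taking $f=1$ shows that $L^0$ is monotone. Taking $f\in\cA_+$ shows that it vanishes on products of two elements of $\cA_+$. By Proposition \ref{monotone}\eqref{m2}, it vanishes on $\cA_n$ for $n\ge3$.

Finally, any $\Lambda$ as in the statement satisfies $\int fQ^2\,d\Lambda=L(fQ^2)$ for $f\in\cA$. This determines $Q^2\Lambda$ and hence $\Lambda$.
\end{proof}

\section{Measures of concordance of finite degree}

\subsection{Axioms and previous results}

Following \cite{Taylor07}, a \emph{measure of concordance} $\kappa$ consists of maps $\kappa_n:\Cop(n)\to\R$ and real numbers $r_n$, for $n\ge2$, subject to these axioms:
\begin{enumerate}[\bfseries {A}1.]
\item $\kappa_n(M)=1$ and $\kappa_n(\Pi)=0$.
\item $\kappa_n$ is nondecreasing for $\prec$.
\item $\kappa_n$ is continuous under uniform convergence.
\item $\kappa_n$ is unchanged by permutations of the coordinates.
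\item $\kappa_n$ is unchanged when all coordinates are reflected.
\item $\sum_\epsilon\kappa_n(\epsilon U)=0$.
\item $\kappa_{n+1}(U_0,U)+\kappa_{n+1}(1-U_0,U)=r_n\kappa_n(U)$ for every uniform vector $(U_0,U)$ of dimension $n+1$.
\end{enumerate}
As in \cite{Taylor16}, $\kappa$ has \emph{degree at most $m$} if every $\kappa_n$ does. It has \emph{finite degree} if this holds for some $m$.

Let $\cB_m$ be the set of continuous nondecreasing maps $q:\Cop(2)\to\R$ of degree at most $m$ which are symmetric in the two coordinates and change sign when one of them is reflected. Such a map satisfies $|q|\le q(M)$. Thus $\cB_m$ consists of the nonnegative multiples of Scarsini's bivariate measures of degree at most $m$.

Part \eqref{w3} of the next lemma is a normalized form of the reflection-reduction formula and the \'Ubeda identities of \cite{Taylor08}. For Kendall's tau, compare \cite{MNS}.

\begin{lemma}\label{walsh}
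For a measure of concordance $\kappa$ the following hold:
\begin{enumerate}[\upshape (1)]
\item\label{w1} Every $r_n$ is positive, so that we may define positive numbers $a_n$ by $a_2=1$ and $a_{n+1}=2a_n/r_n$.
\item\label{w2} Put $K=a_n\kappa_n$ in dimension $n\ge2$ and $K=0$ in dimensions $0$ and $1$. Then averaging $K(\epsilon U)$ over the two values of $\epsilon_i$ has the same effect as deleting the $i$th coordinate.
\item\label{w3} Put $\phi(U)=2^{-n}\sum_\epsilon\epsilon_1\cdots\epsilon_nK(\epsilon U)$. Then $K(U)=\sum_{T\subseteq\nbar}\phi(U[T])$. The function $\phi$ is symmetric, changes sign when a coordinate is reflected, and vanishes in odd dimensions.
\end{enumerate}
\end{lemma}

\begin{proof}
\eqref{w1} Let $S,T,T'$ be independent and uniform on $I$, and write $\bar S=1-S$. By A7, A2, and A1, $r_n=2\kappa_{n+1}(T,S,\ldots,S)\ge0$. If $r_n=0$, then $\kappa_{n+1}$ changes sign when any coordinate is reflected, and so it vanishes when one coordinate is independent of the rest. This leads to the contradiction
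\begin{align*}
 1&=\kappa_{n+1}(\bar S,\bar S,S,\ldots,S)\le\kappa_{n+1}(T,T,S,\ldots,S)\\
 &=-\kappa_{n+1}(T,T,\bar S,S,\ldots,S)\le-\kappa_{n+1}(T,T',\bar S,S,\ldots,S)=0.
\end{align*}

\eqref{w2} For $n\ge3$ this is A7 together with A4. For $n=2$ it follows from A5 and A6.

\eqref{w3} Expand the function $\epsilon\mapsto K(\epsilon U)$ in the orthonormal basis of products $\prod_{i\in T}\epsilon_i$. By \eqref{w2} the coefficients are $\phi(U[T])$. Now set every $\epsilon_i=1$. The remaining assertions follow from the definition, A4, and A5.
\end{proof}

\subsection{The canonical form}

By a \emph{L\'evy measure} on $\cG_m$ we mean an invariant positive Borel measure $\Lambda$ which is also unchanged by $g\mapsto-g$ and satisfies $\int\|g\|^2\,d\Lambda<\infty$.

\begin{theorem}\label{main}
Let $q\in\cB_m$, and let $\Lambda$ be a L\'evy measure on $\cG_m$ with
\begin{equation}\label{normal}
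 q(M)+\int\|g\|^2\,\Lambda(dg)=1.
\end{equation}
Set
\begin{equation}\label{an}
 a_n=\binom n2+\sum_{j\ge2}\binom n{2j}\int_{\cG_m}\int_{I^m}g(u)^{2j}\,du\,\Lambda(dg).
\end{equation}
Then the equations $r_n=2a_n/a_{n+1}$ and
\begin{equation}\label{canonical}
 a_n\kappa_n(U)=\sum_{i<j}q(U_i,U_j)+\int_{\cG_m}\bigl(H_U(g)-1\bigr)\,\Lambda(dg)
\end{equation}
define a measure of concordance of degree at most $m$. Every measure of concordance of degree at most $m$ arises in this way from exactly one pair $(q,\Lambda)$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We check the axioms. By Proposition \ref{kernel} and dominated convergence, the integral in \eqref{canonical} is finite, continuous, and nondecreasing in $U$, and it vanishes at $\Pi$. It has degree at most $m$, as we see by integrating Lagrange's interpolation formula along a segment. It is symmetric in the coordinates. Reflecting all coordinates replaces $g$ by $-g$ and so leaves the integral unchanged. The pairwise sum has all these properties as well.

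For both terms, averaging over the reflection of one coordinate deletes that coordinate, and both vanish in dimensions $0$ and $1$. This yields A6 and A7. By the binomial theorem and \eqref{normal}, the right side of \eqref{canonical} equals $a_n$ at $M$.

\bigskip

\textbf{Step 2.} Conversely, let $\kappa$ have degree at most $m$, and take $K$ and $\phi$ from Lemma \ref{walsh}. Fix $N$, and let $V$ be the space of all odd functions on $\Omega^m$.

By Lemma \ref{poly}, the value of $\phi$ at an $n$-dimensional grid vector $X$ is a polynomial of degree at most $m$ in the point masses of $X$. These masses sum to $1$, so we may take the polynomial to be homogeneous of degree $m$. In other words,
\[
 \phi(X)=\E F(\bX_1,\ldots,\bX_n)
\]
for some function $F$ on $(\Omega^m)^n$. In view of the symmetries of $\phi$, we may average $F$ so that it is symmetric in its $n$ arguments and odd in each of them. It is then a symmetric tensor over $V$, and by polarization it is a finite real linear combination of tensor powers. Thus
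\begin{equation}\label{polarize}
 \phi(X)=\sum_jc_jP_X(g_j),\qquad g_j\in V,
\end{equation}
where $c_j$ and $g_j$ depend on $n$ and $N$ but not on $X$.

It follows that $L_N(P_X)=\phi(X)$ defines a linear functional on each $\cA_n$, and hence on $\cA_+$. Since $L_N(H_X-1)=K(X)$, it is monotone. Proposition \ref{decompose} provides a unique invariant measure $\Lambda_N$ on $V_1-\{0\}$ which integrates $Q$ and satisfies
\begin{equation}\label{levelN}
 \phi(X)=\int P_X\,d\Lambda_N\qquad\text{for grid vectors of dimension at least }3.
\end{equation}
It is carried by kernels. Because $\phi$ vanishes in odd dimensions, uniqueness shows that $\Lambda_N$ is unchanged by $g\mapsto-g$. Because $L_N^0$ is monotone,
\begin{equation}\label{bound}
 \int\|g\|^2\,d\Lambda_N\le L_N(Q)=\kappa_2(Z_2)\le1.
\end{equation}

\bigskip

\textbf{Step 3.} We let $N$ vary. By Proposition \ref{grid}, the image of $\Lambda_{2N}$ under $\pi_N$ has no mass at $0$ and satisfies \eqref{levelN}. It is invariant and integrates $Q$, so it equals $\Lambda_N$. The finite measures $\|\pi_2g\|^2\Lambda_N(dg)$ therefore form a projective system. By Kolmogorov's theorem they are the marginals of a finite measure on sequences $(g_N)$ of step kernels with $\pi_Ng_{2N}=g_N$.

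Each such sequence is a bounded martingale on $I^m$. It converges almost everywhere and in $L^2$ to an odd function $g$ with $\pi_Ng=g_N$. One of the $2^m$ choices of directions of monotonicity is valid for infinitely many $g_N$. The upper limit along that subsequence is a coordinatewise monotone Borel version of $g$. Hence $g\in\cG_m$.

Take the image of our finite measure under the measurable map $(g_N)\mapsto g$, and divide it by the positive function $\|\pi_2g\|^2$. We obtain a measure $\Lambda$ on $\cG_m$ whose image under each $\pi_N$ is $\Lambda_N$. There is only one such measure. Indeed, the maps $\pi_N$ generate an increasing sequence of $\sigma$-algebras whose union generates the Borel sets, and the finite measure $\|\pi_2g\|^2\Lambda(dg)$ is prescribed on that union. In particular $\Lambda$ inherits the symmetries of the $\Lambda_N$. Monotone convergence and \eqref{bound} give $\int\|g\|^2\,d\Lambda\le1$. So $\Lambda$ is a L\'evy measure.

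\bigskip

\textbf{Step 4.} For $C\in\Cop(2)$ define
\begin{equation}\label{qdef}
 q(C)=\kappa_2(C)-\int P_C\,d\Lambda.
\end{equation}
In dimension two $P_C=H_C-1$. By Step 1, then, $q$ is continuous, has degree at most $m$, and has the required symmetries. It satisfies \eqref{normal}. On bivariate grid vectors $q(X)=L_N^0(H_X-1)$, so $A\prec B$ implies $q(A_N)\le q(B_N)$ and, in the limit, $q(A)\le q(B)$. Thus $q\in\cB_m$.

By Lemma \ref{walsh}\eqref{w3}, \eqref{levelN}, and \eqref{qdef}, the right side of \eqref{canonical} equals $K$ on all checkerboards. By continuity it equals $K$ everywhere. Evaluation at $M$ shows that the numbers $a_n$ of Lemma \ref{walsh} are given by \eqref{an}.

For uniqueness, suppose that $(q,\Lambda)$ is any pair representing $\kappa$. The numbers \eqref{an} satisfy the recursion of Lemma \ref{walsh}\eqref{w1}, so the right side of \eqref{canonical} is $K$. Hence $\phi(U)=\int P_U\,d\Lambda$ in dimensions at least $3$. The image of $\Lambda$ under $\pi_N$ must then be $\Lambda_N$. This determines $\Lambda$ by Step 3, and $q$ is given by \eqref{qdef}.
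\end{proof}

\begin{note}\label{dummy}
A L\'evy measure on $\cG_m$ gives one on $\cG_{m+1}$ if we add an idle variable and average over permutations. This does not affect \eqref{canonical}. By uniqueness, the representations of $\kappa$ for different values of $m$ are related in just this way.
\end{note}

\begin{example}\label{single}
Let $q=0$, and spread $\Lambda$ evenly over the images of a single kernel $g$ under permutations and change of sign.

For $g(u)=2u-1$ we get $a_n=3(2^n/(n+1)-1)$ and the multivariate Spearman's rho of \cite{Nelsen}. For $g(u_1,u_2)=\sgn(u_1-u_2)$ we get $H_C(g)=2^n\int C\,dC$ and $a_n=2^{n-1}-1$, which gives Kendall's tau. The kernel $\sgn(u_1+u_2-1)$ extends the bivariate radial-cross measure of \cite{KT} to all dimensions. By Note \ref{dummy}, the kernel $\sgn(u_1+\cdots+u_m-m/2)$ gives a measure of degree exactly $m$.
\end{example}

\begin{example}\label{star}
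It is not enough that each $\kappa_n$ be polynomial. Let $\rho_{ij}$ be Spearman's rho of $(U_i,U_j)$, and put
\[
 K(U)=\frac14\sum_{i=1}^n\Bigl[\prod_{j\ne i}(1+\rho_{ij})-\prod_{j\ne i}(1-\rho_{ij})\Bigr].
\]
This is nondecreasing in each $\rho_{ij}$. Averaging over the reflection of $U_k$ annihilates the $k$th summand and removes the factor with $j=k$ from the others. As in Step 1, division by $a_n=K(M)=n2^{n-3}$ produces a measure of concordance, and $\kappa_n$ has degree at most $n-1$. But here $a_4=8$, whereas \eqref{normal} and \eqref{an} force $a_4\le7$.
\end{example}

\subsection{The pairwise term}

The case $\Lambda=0$ of Theorem \ref{main} is the pairwise average of \cite[Theorem 3]{Taylor08}. Every bivariate measure of degree at most $m$ can therefore occur as $q$. We describe $\cB_m$ by applying the integral representation of \cite{ET} to the derivative of $q$. The idea of using a field of measures indexed by copulas is due to Koike and Tsunekawa \cite{KT}, who treated $m\le2$.

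Let $\mathfrak M$ be the set of positive Borel measures $\beta$ on $(0,1)^2$ with $\int(M-W)\,d\beta<\infty$. For a family $(\beta_C)_{C\in\Cop(2)}$ in $\mathfrak M$, write
\[
 J(A,B)=\int_0^1\int(B-A)\,d\beta_{(1-t)A+tB}\,dt.
\]
Call the family an \emph{$m$-field} if the following hold for $2$-copulas $A,B,C$:
\begin{enumerate}[\bfseries F1.]
\item $\int(B-A)\,d\beta_C$ is jointly continuous in $(A,B,C)$ and has degree at most $m-1$ in $C$.
\item If a symmetry of the square carries the law of $A$ to that of $B$, then it carries $\beta_A$ to $\beta_B$.
\item $J(A,B)+J(B,C)=J(A,C)$.
\end{enumerate}

\begin{theorem}\label{bivariate}
The formula $q(C)=J(\Pi,C)$ is a bijection between $m$-fields and $\cB_m$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} Let $\ell$ be an affine, continuous, nondecreasing function on $\Cop(2)$. We claim that $\ell(B)-\ell(A)=\int(B-A)\,d\beta$ for a unique $\beta\in\mathfrak M$.

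The left side extends to a positive linear functional on the space of multiples of differences of copulas. This space contains every smooth $f$ with compact support in $(0,1)^2$, since $\Pi+tf$ is a copula for small $t$. On these $f$, the functional is given by a unique positive Radon measure $\beta$. By squeezing between smooth functions, we get the formula whenever $B-A$ has compact support in $(0,1)^2$.

For a general $A$, obtain a copula $A^\delta$ from $\Pi$ by replacing the mass on $[\delta,1-\delta]^2$ with a rescaled copy of the law of $A$. Then $A^\delta-\Pi$ has compact support, $|A^\delta-\Pi|\le M-W$, and $A^\delta\to A$ as $\delta\to0$. Fatou's lemma applied to $M^\delta-W^\delta$ gives $\beta\in\mathfrak M$. Dominated convergence then proves the claim.

\bigskip

\textbf{Step 2.} Given $q\in\cB_m$, let $\ell_C(A)$ be the derivative of $q((1-t)C+tA)$ at $t=0$. It is affine in $A$ by Lemma \ref{poly}, and nondecreasing in $A$ because $q$ is. It is jointly continuous in $(A,C)$, being a fixed linear combination of the values at $t=0,1/m,\ldots,1$. Let $\beta_C$ represent $\ell_C$ as in Step 1.

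On the convex hull of finitely many copulas including $A$, $B$, and $C$, the number $\int(B-A)\,d\beta_C$ is the derivative of the polynomial $q$ at $C$ in the direction $B-A$. This gives F1 and $J(A,B)=q(B)-q(A)$, hence F3 and $q(C)=J(\Pi,C)$. Transposition preserves $q$ and transposes $B-A$. Reflection of the first coordinate changes the sign of $q$ and turns $B-A$ into $-(B-A)(1-u,v)$. So F2 follows from the uniqueness in Step 1.

Conversely, take an $m$-field. By F3, $q(B)-q(A)=J(A,B)$, so $q$ is nondecreasing. Continuity follows from F1 and the symmetries from F2. With $C_t=(1-t)A+tB$,
\[
 q(C_t)-q(A)=\int_0^t\int(B-A)\,d\beta_{C_s}\,ds.
\]
This has degree at most $m$ in $t$. Its derivative at $0$, for all $B$, determines $\beta_A$.
\end{proof}

\begin{example}
For $m=1$ everything is explicit. A $1$-field is a single measure $\beta\in\mathfrak M$ invariant under the symmetries of the square, as in \cite{ET}. A kernel is $\pm(1-2\gamma([0,u]))$, where $\gamma$ is a probability measure on $I$ which is symmetric about $1/2$ and is not carried by $\{0,1\}$. Write $\sigma^*C$ for $C$ with all coordinates reflected, and regard $\Lambda$ as a measure on such $\gamma$. The measures of concordance of degree one are then exactly those given by
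\[
 a_n\kappa_n(C)=\sum_{i<j}\int(C^{ij}-\Pi)\,d\beta
 +\int\Bigl(2^{n-1}\int_{I^n}(C+\sigma^*C)\,d\gamma^{\otimes n}-1\Bigr)\Lambda(d\gamma),
\]
subject to \eqref{normal}. In \cite{Taylor16} Taylor suggested the form $\alpha_n(\int(C+\sigma^*C)\,d\mu_n-2^{1-n})$ for suitable probability measures $\mu_n$. Our formula takes this form when $\beta=0$ and $\Lambda$ is finite, with $\mu_n$ a mixture of the products $\gamma^{\otimes n}$. Blomqvist's beta corresponds to $\gamma=\delta_{1/2}$, and Gini's coefficient to $\gamma=(\delta_t+\delta_{1-t})/2$ with $t$ uniform on $I$.
\end{example}

\subsection{Extensions of a bivariate measure}

It is noted in \cite{Taylor08} that a bivariate measure may have several multivariate extensions. We can now list those of finite degree.

\begin{corollary}
Let $\kappa_2$ be a bivariate measure of concordance of degree at most $m$.
\begin{enumerate}[\upshape (1)]
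\item Its extensions of degree at most $m$ correspond one-to-one to the L\'evy measures on $\cG_m$ for which $\kappa_2(C)-\int P_C\,d\Lambda$ is nondecreasing on $\Cop(2)$.
\item If $\kappa_2((1-t)\Pi+tM)=o(t)$ as $t\to0$, as for the cube of Spearman's rho, then its only extension of finite degree is the pairwise average.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (1) is Theorem \ref{main} together with \eqref{qdef}. For (2), take an extension of finite degree and increase $m$ if necessary. Put $C_t=(1-t)\Pi+tM$. For $S\subseteq\{1,\ldots,m\}$, let $g_S$ be the average of $g$ over the variables outside $S$. Conditioning on the set of observations drawn from $M$ gives
\[
 P_{C_t}(g)=\sum_St^{|S|}(1-t)^{m-|S|}\|g_S\|^2\ge t(1-t)^{m-1}\sum_l\|g_{\{l\}}\|^2.
\]
If $g$ is monotone in $u_l$ and $g_{\{l\}}=0$, then $g$ does not depend on $u_l$, up to a null set. The last sum is therefore positive for every kernel. Since $q(C_t)\ge0$, we have $\int P_{C_t}\,d\Lambda\le\kappa_2(C_t)=o(t)$, and so $\Lambda=0$.
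\end{proof}

\subsection{Unbiased rank estimators}

Another question in \cite{Taylor16} concerns sample versions. A \emph{rank statistic of order $m$} is a function of $\bU_1,\ldots,\bU_n$ which depends only on the ordering of the $m$ entries of each $\bU_i$. It can be computed without knowing the marginal distributions of the data, provided they are continuous. A function on $\Cop(n)$ is \emph{$m$-estimable} if it is the expectation of such a statistic.

\begin{theorem}\label{rank}
For a measure of concordance $\kappa$ the following are equivalent:
\begin{enumerate}[\upshape (1)]
\item Every $\kappa_n$ is $m$-estimable.
\item $\kappa$ has the form \eqref{canonical}, where $q$ is $m$-estimable and $\Lambda$-almost every kernel depends only on the ordering of its $m$ variables.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cO$ be the finite-dimensional space of odd functions on $I^m$ which depend only on the ordering of the variables. On $\cO$ the essential supremum norm is equivalent to $\|\cdot\|$. If $\Lambda$ is carried by $\cO$, then
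\[
 \int\sum_{|T|\ge2}\prod_{i\in T}g(\bU_i)\,\Lambda(dg)
\]
is therefore a well-defined rank statistic, and its expectation is $\int(H_U-1)\,d\Lambda$. This shows that (2) implies (1).

Assume (1). Then $\kappa$ has degree at most $m$, so Theorem \ref{main} applies. By the preceding paragraph and \eqref{qdef}, we need only show that $\Lambda$ is carried by $\cO$. Reflection reverses orderings, so $\phi$ is $m$-estimable. Averaging and polarizing as for \eqref{polarize}, we obtain in each dimension a formula $\phi(U)=\sum_jc_jP_U(w_j)$ with $w_j\in\cO$. Hence \eqref{polarize} holds with $g_j=\pi_Nw_j$, and Step 2 of the proof of Theorem \ref{main} can be carried out with $V=\pi_N\cO$. The resulting measure satisfies \eqref{levelN} and so equals $\Lambda_N$.

Thus for $\Lambda$-almost every $g$ there are $w_N\in\cO$ with $\pi_Ng=\pi_Nw_N$ for all $N$. As $\cO$ is finite-dimensional, there are numbers $\delta_N\to0$ with $\|w-\pi_Nw\|\le\delta_N\|w\|$ on $\cO$. It follows that the $w_N$ are bounded and converge to $g$. Therefore $g\in\cO$.
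\end{proof}

\begin{example}
For $m=2$ the space $\cO$ is spanned by $\sgn(u_1-u_2)$, and $q$ must be a multiple of Kendall's tau. The $2$-estimable measures are thus indexed by the probability measures $\nu$ on $I$:
\[
 a_n\kappa_n(U)=\sum_{j\ge1}\int_Is^{2j-2}\,\nu(ds)\sum_{|T|=2j}\E\prod_{i\in T}\sgn\bigl(U_i^{(1)}-U_i^{(2)}\bigr).
\]
Here $\nu=\delta_1$ gives Kendall's tau and $\nu=\delta_0$ its pairwise average. On the other hand, by Note \ref{dummy}, no fixed sample size yields unbiased rank estimators in all dimensions for the Spearman's rho of Example \ref{single}.
\end{example}

\subsection{Behavior in high dimensions}

Both \cite{Taylor08} and \cite{Taylor16} ask about the minimum of $\kappa_n$. We do not find its exact value, but the canonical form gives the following alternative.

\begin{theorem}\label{asymptotic}
Let $\kappa$ be a measure of concordance of finite degree. Then $\kappa_n\ge-\binom n2/a_n$ for every $n$, and exactly one of the following holds:
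\begin{enumerate}[\upshape (1)]
\item $r_3=1$, and $\kappa_n(U)=\binom n2^{-1}\sum_{i<j}\kappa_2(U_i,U_j)$ for all $n$.
\item $r_3<1$, and there is $c>1$ such that $-c^{-n}\le\min_C\kappa_n(C)\le0$ for all large $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $s\in[-1,1]^n$ we have
\[
 \frac12\Bigl(\prod_i(1+s_i)+\prod_i(1-s_i)\Bigr)\ge\prod_i(1-s_i^2)^{1/2}\ge1-\sum_is_i^2.
\]
Since $\Lambda$ is unchanged by $g\mapsto-g$, equations \eqref{canonical} and \eqref{normal} give
\[
 a_n\kappa_n\ge-\binom n2q(M)-n\,(1-q(M)).
\]
This proves the bound for $n\ge3$, and for $n=2$ the bound is just $\kappa_2\ge-1$.

By \eqref{an}, $r_3=6/a_4\le1$, with equality precisely when $\Lambda=0$. In that case (1) holds. Otherwise there are $s,b>0$ such that the set of $(g,u)$ with $|g(u)|\ge s$ has measure at least $b$ for $\Lambda(dg)\,du$. Then
\[
 a_n\ge b\sum_{j\ge2}\binom n{2j}s^{2j}\sim\frac b2(1+s)^n,
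\]
and (2) holds for any $c$ with $1<c<1+s$.
\end{proof}

\subsection{Questions}

\begin{enumerate}
\item Is there a canonical form when each $\kappa_n$ is polynomial but the degrees are unbounded? It would have to accommodate Example \ref{star}.

\item Which bivariate measures have the form $\int P_C\,d\Lambda$, so that they admit an extension with $q=0$? It is necessary that all the matrices $(\kappa_2(U_i,U_j))$ be positive semidefinite.

\item For a given kernel $g$, what is the minimum of $H_C(g)+H_C(-g)$ over $\Cop(n)$?

\item Suppose that $\kappa_2,\ldots,\kappa_d$ have degree at most $m$ and satisfy the axioms only up to dimension $d$. For fixed $n$ and large $d$, how close must $\kappa_n$ be to a measure of the form \eqref{canonical}?
\end{enumerate}

\end{document}
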